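\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ib}{{\bar\imath}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}

\title{\bf Constrained Linear-Quadratic Dynamic Games\\ Are Hard in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained linear-quadratic dynamic games are a main motivation for fast solvers of monotone variational inequalities, yet these games need not be monotone. We determine the state dimension at which they become intractable. With a scalar state, the open-loop Nash equilibrium is unique and computable in polynomial time, for any number of agents. With a two-dimensional state, the problem is PPAD-complete. This holds for two agents who each steer their own integrator with an input in $[-1,1]$, and it is hard even to get within max-norm distance less than $1$ of an equilibrium. Time invariance does not remove the difficulty. There is a single stable game whose equilibria are PPAD-complete to compute from the initial state and the horizon, and uniqueness on all horizons is undecidable. Finally, a switching algorithm shows that in fixed dimension every well-conditioned game is tractable, whether or not it is monotone.
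\end{abstract}

\section{Introduction}\label{sec:intro}

Game-theoretic model predictive control solves one variational inequality (VI) per sampling instant \cite{BG}. This application motivates the hybrid golden ratio algorithms of Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico \cite{source}, which are designed for monotone operators. We ask whether some other algorithm could serve the application without monotonicity.

\medskip\noindent
\textbf{Motivating example (Linear-quadratic dynamic game \cite{source,BG}).}
In a linear-quadratic (LQ) game, $N$ agents drive a state $x_t\in\R^n$ from a given $x_0$ by
\begin{equation}\label{eq:dyn}
x_{t+1}=A_tx_t+\sum_{i=1}^NB^i_tu^i_t,\qquad u^i_t\in[-1,1]^{m_i},\qquad t=0,\dots,T-1 .
\end{equation}
Agent $i$ chooses its input sequence $u^i$ to minimize
\begin{equation}\label{eq:cost}
J_i(u)=\frac12\sum_{t=1}^{T}x_t^\top Q^i_tx_t+\frac12\sum_{t=0}^{T-1}u_t^{i\top}R^i_tu^i_t,
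\qquad Q^i_t\succeq0,\quad R^i_t\succ0 .
\end{equation}
This is the example of \cite{source} without input cross terms and state constraints, so our negative results also apply there. Each $J_i$ is strongly convex in $u^i$. Hence the open-loop Nash equilibria are the solutions of the affine VI
\begin{equation}\label{eq:VI}
\text{find } u^*\in\mathcal V\quad\text{s.t.}\quad\langle F(u^*),u-u^*\rangle\ge0\quad\forall u\in\mathcal V,
\end{equation}
where $\mathcal V$ is the cube of admissible inputs and $F=(\nabla_{u^i}J_i)_{i=1}^N$.

Monotonicity of $F$ fails easily. For $T=n=1$, two agents with $B^i=R^i=1$, and $(Q^1,Q^2)=(9,0)$, the Jacobian $\left(\begin{smallmatrix}10&9\\0&1\end{smallmatrix}\right)$ has an indefinite symmetric part. On the other hand, \eqref{eq:VI} is far from a general VI, since all interaction across time passes through a small state. One may hope that this structure can replace monotonicity. The closest existing results are the following.

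\smallskip\noindent
\textbf{Monotone VI methods.} The golden ratio algorithm \cite{Malitsky}, its switching variants \cite{source}, and its extension to the sharp parameter range \cite{STV} address monotone $F$. In that case \eqref{eq:VI} also reduces to a convex quadratic program, which can be solved exactly in polynomial time \cite{KTK}.

\smallskip\noindent
\textbf{Riccati, complementarity and Newton methods.} Without constraints, the equilibrium conditions are linear and well understood \cite{BO,Engwerda}. Constrained games have been written as complementarity problems \cite{RZ} and treated by Newton methods \cite{Newton}. Receding-horizon stability and equilibrium selection are studied in \cite{SHNK}, which leaves general constrained games open.

\smallskip\noindent
\textbf{Hardness of equilibria.} Computing a Nash equilibrium of a bimatrix game is PPAD-complete \cite{DGP,CDT}, but there the dimension of a single stage grows. Hardness persists for graphical games of bounded pathwidth \cite{EGG}. Closest to our work, Deligkas, Fearnley and Savani \cite{DFS} prove hardness for fixed points of constant-width circuits and for tree polymatrix games with twenty actions. These results suggest that time-varying LQ games are hard in some sufficiently large state dimension. They do not locate that dimension or treat time-invariant games.

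\smallskip\noindent
\textbf{Undecidability in control.} Saturated linear systems simulate Turing machines \cite{SS}. Global stability is undecidable for them \cite{BBKT} and for linear model predictive control \cite{Lofberg}. These results concern the long-run behavior of a well-defined feedback law. For a game, whether the law is well defined is already in question.

\medskip\noindent
\textbf{Contribution.} Our main result is a sharp threshold in the state dimension. Games with $n=1$ are solvable in polynomial time (Theorem~\ref{thm:scalar}), while games with $n=2$ are PPAD-complete (Theorem~\ref{thm:plane}). The hard games have two agents, scalar inputs, and fixed dynamics, constraints and initial state. Only the cost weights vary. For time-invariant games, we construct one fixed game that is PPAD-complete (Theorem~\ref{thm:fixed}), and we show that no algorithm decides uniqueness on all horizons (Theorem~\ref{thm:undec}). The dimensions in these two theorems are fixed but large, and we have not optimized them. All our reductions use very ill-conditioned instances. Theorem~\ref{thm:alg} shows that, in fixed dimension, conditioning is the only obstacle to computing an equilibrium.

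We borrow the two-stack description of planar maps from \cite{Moore}, uncomputation from \cite{Bennett}, and averaging over nearby samples from \cite{DGP,CDT}. We also use the storage of bits in a real variable \cite{SS,DFS}, an imitating agent \cite{MT}, and dynamic programming on a grid \cite{KLS}. The main new step is to carry out the whole reduction with shears of a plane, and to realize these shears by the costates of two integrators.

\medskip\noindent
\textbf{Notation.} We write $\|\cdot\|$ for the max-norm and $\|\cdot\|_1$ for the $\ell_1$-norm, and use the same symbols for the induced matrix norms. The Euclidean norm is $|\cdot|$, and $\one$ is the all-ones vector. The map $\sat$ clips each coordinate to $[-1,1]$. For $i\in\{1,2\}$ we put $\ib=3-i$. The set of equilibria is $\mathcal S$, and the residual is $r(u)=\|u-\sat(u-F(u))\|$. Data are rational and given in binary, and the horizon is given in unary.

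\section{Preliminaries and First Algorithm}\label{sec:prelim}

We first record the equilibrium conditions and then solve the scalar case. Define the costates by
\begin{equation}\label{eq:costate}
p^i_T=Q^i_Tx_T,\qquad p^i_t=Q^i_tx_t+A_t^\top p^i_{t+1},\qquad t=1,\dots,T-1 .
\end{equation}
Block $(i,t)$ of $F(u)$ is $R^i_tu^i_t+B_t^{i\top}p^i_{t+1}$. Thus $u$ is an equilibrium if and only if, for all $i$ and $t$,
\begin{equation}\label{eq:stage}
u^i_t=v^i_t(p^i_{t+1}),\qquad
v^i_t(p):=\arg\min_{\|v\|\le1}\Big\{\tfrac12v^\top R^i_tv+v^\top B_t^{i\top}p\Big\}.
\end{equation}
The equilibria are also the fixed points of the piecewise affine map $u\mapsto\sat(u-F(u))$ on $\mathcal V$. So an equilibrium exists. Computing an exact one is in PPAD, because this holds for fixed points of circuits built from addition, maximum, minimum and multiplication by rational constants \cite{EY}.

The saturation pattern of $u-F(u)$ divides $\mathcal V$ into polytopes, each with a description of polynomial size. Minimizing $r$ over one of them is a linear program. Consequently, there is a number $L$, polynomial in the size of the game, with two properties:
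\begin{itemize}
\item[(P1)] If the equilibrium is unique, it has bit length at most $L$.
\item[(P2)] If $u\in\mathcal V$ and $r(u)<2^{-L}$, then a polytope containing $u$ contains an equilibrium, which linear programming finds in polynomial time.
\end{itemize}

Now let $n=1$. If $A_t=0$ for some $t$, the game splits into two independent games. The later one starts from state $0$, and in it we may replace $A_t$ by $1$. If no $A_t$ vanishes, we divide $x_t$ by $A_{t-1}\cdots A_0$. So we may assume that $A_t=1$ for all $t$. For a trial terminal state $\theta$, put $x_T(\theta)=\theta$ and run \eqref{eq:costate} backward together with
\begin{equation}\label{eq:shoot}
x_t(\theta)=x_{t+1}(\theta)-\sum_iB^i_t\,v^i_t\big(p^i_{t+1}(\theta)\big).
\end{equation}

\begin{algorithm}[h]
\caption{Backward shooting for a scalar state}\label{alg:shoot}
\begin{algorithmic}[1]
\REQUIRE A game with $n=1$ and $A_t=1$. Put $b=\sum_{i,t}\|B^{i\top}_t\|_1$.
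\STATE Bisect on $[x_0-b,x_0+b]$ for the root of $x_0(\theta)=x_0$, using \eqref{eq:shoot}.
\STATE Recover the exact root $\theta^*$ by continued fractions.
\STATE Return $u^i_t=v^i_t(p^i_{t+1}(\theta^*))$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Scalar state]\label{thm:scalar}
If $n=1$, the game \eqref{eq:dyn}--\eqref{eq:cost} has exactly one equilibrium, and Algorithm~\ref{alg:shoot} computes it in polynomial time. The number of agents and the input dimensions are arbitrary.
\end{theorem}

\begin{proof}
By \eqref{eq:stage}, equilibria correspond to roots of $x_0(\theta)=x_0$. The map $p\mapsto B^i_tv^i_t(p)$ is continuous. Adding the optimality inequalities at two values of $p$ shows that it is nonincreasing. By backward induction, $x_t(\theta)-\theta$ and $p^i_t(\theta)$ are nondecreasing in $\theta$. Since also $|x_0(\theta)-\theta|\le b$, there is exactly one root, and it lies in the initial interval.

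By (P1), the root has polynomial bit length, so polynomially many bisection steps determine it. Each step solves $NT$ convex quadratic programs \cite{KTK}. The affine pieces of $v^i_t$ have coefficients of polynomial length. Each computed number is therefore obtained from $\theta$ by $O(T)$ affine maps of polynomial size, and has polynomial length.
\end{proof}

\section{Two integrators are enough for hardness}\label{sec:plane}

\begin{theorem}[Planar state]\label{thm:plane}
Consider the two-agent games with state $x_t=(x^1_t,x^2_t)$ and
\begin{equation}\label{eq:integrators}
x^i_{t+1}=x^i_t+u^i_t,\qquad x^i_0=64,\qquad u^i_t\in[-1,1],\qquad i=1,2 .
\end{equation}
Given the weights $Q^i_t\succ0$ and $R^i_t>0$, computing an equilibrium is PPAD-complete. It is PPAD-hard even to compute a vector $u$ with $\|u-u^*\|<1$ for some equilibrium $u^*$.
\end{theorem}

The accuracy in the theorem cannot be weakened, since $u=0$ is within distance $1$ of every equilibrium. The setting is minimal too. A scalar state is covered by Theorem~\ref{thm:scalar}, a single agent solves a convex quadratic program, and an unconstrained game is a linear system. By (P2), the theorem also excludes any algorithm that reaches $r(u)\le\epsilon$ in time polynomial in the size of the game and $\log(1/\epsilon)$, unless all of PPAD is solvable in polynomial time.

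The idea of the proof is as follows. In backward time, the input of one agent is a saturated function of its own costate, and it shifts the costate of the other agent. This is a shear of a plane. We show that shears can evaluate circuits. The state adds up the results, and the terminal cost feeds the sum back as the input of the computation.

We reduce from the following problem, which Chen and Deng proved PPAD-complete \cite{CD}. Let $K=2^\ell\ge2$. A Boolean circuit defines a coloring
\[
\chi:\{0,\dots,K-1\}^2\to\{(1,0),\ (0,1),\ (-1,-1)\}.
\]
On the boundary, $\chi(a)=(1,0)$ if $a_1=0$, and $\chi(a)=(0,1)$ if $a_2=0<a_1$. All other boundary points have color $(-1,-1)$. The task is to find a square $a+\{0,1\}^2$ that carries all three colors. We extend $\chi$ to $\mathbb Z^2$ by projecting onto the grid. A three-colored square of the extension projects to a solution.

\begin{definition}[Shears and tests]
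A \emph{shear} is a map of $\R^2$ that keeps $z_i$ fixed and performs
\begin{equation}\label{eq:shear}
z_\ib\leftarrow z_\ib+\alpha+\beta\,\sat\big((z_i-\tau)/\eta\big),
\end{equation}
where $\alpha,\beta,\tau$ are dyadic rationals and $\eta\ge1/64$ is a power of two. A \emph{test on coordinate $i$} is a function $\theta\mapsto\sat(\Phi(\theta)_i/\eta)$, with $\Phi$ a composition of shears and $\eta$ as above. A point $z$ is \emph{regular} if $\|z\|<64K$ and both coordinates are at distance at least $1/32$ from the integers.
\end{definition}

Changing the signs of $\alpha$ and $\beta$ inverts a shear on all of $\R^2$.

\begin{lemma}[Circuits in the plane]\label{lem:circuit}
Given $i\in\{1,2\}$ and a circuit for $\phi:\{-64K,\dots,64K-1\}^2\to\{-1,1\}$, one can construct in polynomial time a composition $\Phi$ of shears such that
\[
\phi(\lfloor z\rfloor)\,\Phi(z)_i\ge1/32\qquad\text{for every regular } z .
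\]
In particular, $\sat(64\,\Phi(z)_i)=\phi(\lfloor z\rfloor)$ for regular $z$.
\end{lemma}

\begin{proof}
First translate by $64K\one$. Regard the binary digits of $\lfloor z_j\rfloor\in[0,2^{h_j})$ as a stack of height $h_j$, with the most significant digit on top. Initially $h_1=h_2=\ell+7$. The operations below change the coordinates by integers, so the fractional parts are preserved.

Let $H(y)=(1+\sat(64y))/2$. The top $a$ bits of stack $j$ form the number $d=\lfloor z_j/2^{h_j-a}\rfloor$. By regularity, every function $\psi$ of this number satisfies
\[
\psi(d)=\psi(0)+\sum_{k=1}^{2^a-1}\big(\psi(k)-\psi(k-1)\big)\,H\big(z_j-k2^{h_j-a}\big).
\]
Hence $2^a$ shears suffice to add $\psi(d)$ to the other coordinate $z_{j'}$.

Let $\pi$ be an injection from $a$-bit numbers to $b$-bit numbers, with $a,b\le3$. Add $2^{h_{j'}}\pi(d)$ to $z_{j'}$. Now $\pi(d)$ is on top of stack $j'$ and determines $d$, so we can subtract $2^{h_j-a}d$ from $z_j$. Thus a bounded number of shears pops $d$ from one stack and pushes $\pi(d)$ onto the other. The new heights do not depend on $z$.

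View the two stacks as a tape, with the head between their tops. Suitable choices of $\pi$ move the head, duplicate a bit, exchange two adjacent bits, or insert the NAND of two adjacent bits. Polynomially many such operations evaluate the circuit and leave the result on top of stack $i$, with digit $1$ standing for $\phi=1$. Finally, translate $z_i$ by $-2^{h_i-1}$. Its sign is now $\phi(\lfloor z\rfloor)$, and its distance from $0$ is at least $1/32$. All heights, and hence all bit lengths, are polynomial.
\end{proof}

For $\theta\in\R^2$, define the samples $z^j=\theta+(j/16)\one$, $j=0,\dots,15$. For each $i\in\{1,2\}$ we form $33$ \emph{counted tests} on coordinate $\ib$, and call their sum $f_i(\theta)$.
\begin{itemize}
\item The first equals $\sat(\theta_i/K)$ whenever $\|\theta\|\le34K$. It uses $z_i\leftarrow z_i-z_\ib$ followed by $z_\ib\leftarrow z_\ib+z_i$. On this range, both maps are shears with $\eta=|\beta|=128K$.
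\item For each $j$, Lemma~\ref{lem:circuit} gives two tests whose sum is $2\chi_i(\lfloor z^j\rfloor)$ whenever $z^j$ is regular.
\end{itemize}
The lemma also gives \emph{reporting tests}, one for each $j$ and each bit of $\lfloor z^j\rfloor+64K\one$. They return that bit as a sign whenever $z^j$ is regular.

\begin{lemma}[Approximate fixed points]\label{lem:brouwer}
If $\|\theta/K-f(\theta)\|\le1$, then at least $14$ samples are regular, and $\lfloor\theta\rfloor+\{0,1\}^2$ carries all three colors.
\end{lemma}

\begin{proof}
Since $\|f(\theta)\|\le33$, we have $\|\theta\|\le34K$. In each coordinate, at most one sample is closer than $1/32$ to an integer. So at most two samples are irregular. Let $g$ be the sum of $\chi(\lfloor z^j\rfloor)$ over the regular samples, and put $y=\theta/K-\sat(\theta/K)$. An irregular sample contributes at most $2$ in magnitude to each $f_i$, so $\|y-2g\|\le5$.

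The boundary colors give $y_ig_i\le0$. Indeed, if $\theta_i>K$, then $\chi_i\le0$ at all samples, and if $\theta_i<-K$, then $\chi_i\ge0$ at all samples. Therefore $2|g_i|\le5$, and integrality gives $|g_i|\le2$.

Let $\nu_1,\nu_2,\nu_0$ count the regular samples of colors $(1,0)$, $(0,1)$, $(-1,-1)$. Then $g_i=\nu_i-\nu_0$. If one count were zero, their total would be at most $6$, whereas it is at least $14$. So all colors occur. Every $\lfloor z^j\rfloor$ lies in $\lfloor\theta\rfloor+\{0,1\}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Membership in PPAD was noted in Section~\ref{sec:prelim}. For hardness we must address two features of \eqref{eq:integrators}. The game has no affine terms with which to form thresholds, and its state accumulates all inputs, including the unwanted ones.

\emph{Step 1: a program without constants.}
An \emph{instruction} $(i,\eta,\beta)$ acts on $Z\in\R^2$. It emits the signal $s=\sat(Z_i/\eta)$ on channel $i$ and adds $\beta s$ to $Z_\ib$.

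For each counted or reporting test $\sat(\Phi(\cdot)_i/\eta)$, list the shears of $\Phi$, then the identity shear with this $i,\eta$ and $\alpha=\beta=\tau=0$, and then the shears of $\Phi^{-1}$. Concatenate the lists, and let $\Omega=1+34K+\sum(|\alpha|+|\beta|)$, summed over all listed shears. The \emph{core program} starts with $(1,1,\Omega-64K)$ and $(2,1,\Omega-64K)$. For each listed shear \eqref{eq:shear}, it then executes the group
\[
(\ib,1,-\Omega-\tau),\qquad(i,\eta,\beta),\qquad(\ib,1,\Omega+\tau),\qquad(i,1,\alpha).
\]

Suppose that the program starts at $Z=\theta+64K\one$ with $\|\theta\|\le34K$. The first two instructions emit $1$ and lead to $Z=\theta+\Omega\one$. We claim that $Z=z+\Omega\one$ between groups, where $z$ is the image of $\theta$ under the shears processed so far. By the choice of $\Omega$, the first, third and fourth instructions of a group read a coordinate that is at least $1$, so they are translations. The second reads $z_i-\tau$. The claim follows by induction. In particular, each test is emitted at a known instruction.

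\emph{Step 2: cancelling the unwanted signals.}
For a large $W$, let $\mathcal N$ be the sequence
\[
(1,W,-2W),\qquad(2,W,W),\qquad(1,W,-2W),\qquad(2,W,W).
\]
If $\|(a,b)\|\le\bar Z\le W/3$, it acts by
\[
(a,b)\to(a,b-2a)\to(b-a,b-2a)\to(b-a,-b)\to(-a,-b),
\]
and its signals have magnitude at most $3\bar Z/W$. After every core instruction $(i,\eta,\beta)$, except the $66$ that emit counted tests, insert $\mathcal N,\ (i,\eta,0),\ \mathcal N$. Let $T$ be the length of the resulting program. Put
\[
\bar Z=K(64+T)+\sum_{\text{core}}|\beta|,\qquad W=12T\bar Z .
\]
From any start with $\|Z\|\le K(64+T)$, the core program keeps $\|Z\|\le\bar Z$. So each insertion restores $Z$, and its middle signal cancels the signal of the preceding core instruction. The signals of $\mathcal N$ are at most $1/(4T)$ in magnitude. Hence, for every such start,
\begin{equation}\label{eq:cancel}
\big|\text{sum of all signals on channel } i-\text{sum of the $33$ counted signals on channel } i\big|\le\tfrac14 .
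\end{equation}

\emph{Step 3: the game.}
Label the instructions $(i_t,\eta_t,\beta_t)$ in reverse, so that $t=T-1$ is executed first and $t=0$ last. Define
\[
\gamma^i_t=\begin{cases}\beta_t,&t<T,\ i_t=\ib,\\ 0,&t<T,\ i_t=i,\\ -K,&t=T,\end{cases}
\qquad c^i_t=\gamma^i_{t-1}-\gamma^i_t\quad(1\le t\le T),
\]
and
\[
\Lambda=\prod_t\Big(1+\frac{|\beta_t|}{\eta_t}\Big),\qquad
\delta=\frac1{256\Lambda T^2(64+T)},\qquad
\bar p=(64+T)\sum_t\big(1+|c^1_t|+|c^2_t|\big).
\]
The weights are given by
\begin{equation}\label{eq:weights}
x^\top Q^i_tx=\frac1\delta\big(\delta x^i-c^i_tx^\ib\big)^2+(x^\ib)^2,\qquad
R^i_t=\begin{cases}\eta_t,&i=i_t,\\ 4T\bar p,&i\ne i_t.\end{cases}
\end{equation}
They are positive definite and have polynomial bit length.

Fix any equilibrium $u^*$. Its states satisfy $\|x_t\|\le64+T$. Condition \eqref{eq:stage} reads
\begin{equation}\label{eq:br}
u^{*i}_t=\sat\Big(\frac1{R^i_t}\sum_{k=t+1}^T\big(c^i_kx^\ib_k-\delta x^i_k\big)\Big).
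\end{equation}
The sum has magnitude at most $\bar p$, so $|u^{*i}_t|\le1/(4T)$ for $i\ne i_t$. Write $s_t$ for the input of agent $i_t$ at time $t$. For $i=i_t$ we have $\gamma^i_t=0$, and summation by parts gives
\[
\sum_{k=t+1}^Tc^i_kx^\ib_k=Kx^\ib_T+\sum_{k=t+1}^{T-1}\gamma^i_k\big(x^\ib_{k+1}-x^\ib_k\big)=Z_{t,i}.
\]
Here we define, for both values of $i$,
\[
Z_{t,i}:=Kx^\ib_T+\sum_{k>t,\ i_k=\ib}\beta_ks_k .
\]
Thus $s_t=\sat((Z_{t,i_t}+e_t)/\eta_t)$, with $|e_t|\le E:=\delta T(64+T)$. The equilibrium therefore runs the program from $Z_{T-1}=K(x^2_T,x^1_T)$, with reading errors of size at most $E$.

Let $\hat Z_t,\hat s_t$ be the exact run from the same start, and put $d_t=\|Z_t-\hat Z_t\|+E$. Then $d_{T-1}=E$, $|s_t-\hat s_t|\le d_t/\eta_t$, and $d_{t-1}\le(1+|\beta_t|/\eta_t)d_t$. Since $\eta_t\ge1/64$, we obtain
\begin{equation}\label{eq:error}
d_t\le\Lambda E=\frac1{256T},\qquad|s_t-\hat s_t|\le\frac1{4T}.
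\end{equation}

\emph{Step 4: decoding.}
Put $\theta_i=K(x^\ib_T-64)$, so that $Z_{T-1}=\theta+64K\one$. The number $\theta_i/K$ is the sum of all inputs of agent $\ib$. By \eqref{eq:cancel}, \eqref{eq:error} and the bound on the remaining inputs, it differs by at most $3/4$ from the sum of the $33$ counted signals $\hat s_t$ on channel $\ib$. This first gives $\|\theta\|\le34K$. Step~1 then applies and identifies that sum with $f_i(\theta)$. So $\theta$ satisfies the hypothesis of Lemma~\ref{lem:brouwer}.

Consider a reporting test of a regular sample. Its instruction has $\eta_t=1/64$, and in the exact run it reads a number of magnitude at least $1/32$. By \eqref{eq:error}, $s_t=\hat s_t\in\{-1,1\}$. Any $u$ with $\|u-u^*\|<1$ has the same sign in this coordinate. The signs of $u$ therefore give $16$ candidate grid points, at least one of which is a corner of a three-colored square. Checking the four squares around each candidate solves the coloring problem.
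\end{proof}

\section{Time-invariant games}\label{sec:lti}

In receding-horizon control the game is fixed, and only the initial state changes online. We call a game \emph{time-invariant} if $A_t$, $B^i_t$, $R^i_t$, the running weights $Q^i_t$ with $t<T$, and the terminal weights do not depend on $t$ or $T$. It is \emph{stable} if $A$ has spectral radius less than one. The first result shows that knowing the game in advance does not make the online problem easy.

\begin{theorem}[One hard game]\label{thm:fixed}
There is a stable time-invariant two-agent game for which computing an equilibrium, given $x_0$ and $T$, is PPAD-complete. It is PPAD-hard even to compute $u$ with $\|u-u^*\|<1$ for some equilibrium $u^*$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Strong monotonicity is also used to guarantee that the receding-horizon law is single-valued. The next result shows that it cannot be replaced by an exact test.

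\begin{theorem}[Uniqueness is undecidable]\label{thm:undec}
There are fixed state and input dimensions for which no algorithm, given a stable time-invariant two-agent game, can distinguish the following cases.
\begin{itemize}
\item[(a)] The equilibrium is unique for every $T$ and $x_0$. This remains true if the input bounds are replaced by arbitrary time-varying nonempty compact intervals.
\item[(b)] With the bounds $[-1,1]$, some $T$ and $x_0$ give infinitely many equilibria.
\end{itemize}
Moreover, no recursively enumerable set of games contains all games of type (a) and none of type (b).
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

In particular, every sound and computable hierarchy of uniqueness certificates, such as a sequence of Riccati or linear matrix inequality tests, misses some game of type (a).

\section{A switching algorithm for well-conditioned games}\label{sec:alg}

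We now bound the cost of solving a game in terms of its conditioning. As in the first algorithm of \cite{source}, the residual decides between a fast mode and a safe mode. Our safe mode is a local grid search over states and costates, which needs no monotonicity.

Let $\Gamma\ge1$ bound the norms of $Q^i_t$, $R^i_t$, $[B^1_t\cdots B^N_t]$, all products $A_t\cdots A_s$, and their transposes. Let $\kappa\ge1$ satisfy
\[
\dist(u,\mathcal S)\le\kappa\,r(u)\qquad\forall u\in\mathcal V,
\]
with distance measured in the max-norm. Such a $\kappa$ exists because $r$ is piecewise affine on a polytope. The algorithm does not need to know it. Put $C=4T^2\Gamma^4$.

Consider sequences $\zeta$ with entries $\zeta_t=(u_t,x_{t+1},p^1_{t+1},\dots,p^N_{t+1})\in\R^D$, where $D=\sum_im_i+n+nN$. Let $\zeta(u)$ be the sequence generated by $u$. The \emph{defect} of $\zeta$ is the largest violation, in the max-norm, of the state equation \eqref{eq:dyn}, the costate equation \eqref{eq:costate}, and the equations
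\[
u^i_t=\sat\big(u^i_t-R^i_tu^i_t-B_t^{i\top}p^i_{t+1}\big).
\]

The routine $\textsc{Search}(u,k)$ uses the grid of mesh $h=r(u)/(2C^2)$ centered at $\zeta(u)$. It looks for a grid sequence with admissible inputs, distance at most $Ckr(u)$ from $\zeta(u)$, and defect at most $Ch$. It returns the inputs of such a sequence, or fails if none exists. Each equation involves at most two consecutive entries, so this is a path search in a graph with $T$ layers.

\begin{algorithm}[h]
\caption{Switching algorithm for LQ games}\label{alg:switch}
\begin{algorithmic}[1]
\REQUIRE $\epsilon\in(0,1)$, $u=0$, $k=1$.
\WHILE{$r(u)>\epsilon$}
\STATE Run at most $T$ iterations of a projected first-order method from $u$, for instance one from \cite{Malitsky,source}.
\IF{some iterate $u'\in\mathcal V$ has $r(u')\le r(u)/2$}
\STATE $u\leftarrow u'$
\ELSE
\STATE Double $k$ as long as $\textsc{Search}(u,k)$ fails, then replace $u$ by its output.
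\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Linear convergence without monotonicity]\label{thm:alg}
For fixed $D$, Algorithm~\ref{alg:switch} reaches $r(u)\le\epsilon$ in at most
\[
\mathrm{poly}\big(T,\Gamma,\min\{\kappa,1/\epsilon\}\big)\cdot\log(2/\epsilon)
\]
arithmetic operations.
\end{theorem}

\begin{proof}
We use three estimates.
\begin{itemize}
\item[(i)] $\|\zeta(u)-\zeta(u')\|\le C\|u-u'\|$. Indeed, each of the maps from inputs to states and from states to costates is $T\Gamma^2$-Lipschitz.
\item[(ii)] The defect is $4\Gamma$-Lipschitz in $\zeta$, hence $C$-Lipschitz.
\item[(iii)] If $\zeta$ has defect $d$ and inputs $u'$, then $r(u')\le Cd$. Indeed, its states and costates differ from those of $\zeta(u')$ by at most $T\Gamma d$ and $2T^2\Gamma^3d$, respectively. So $r(u')\le d+2T^2\Gamma^4d$.
\end{itemize}
By (iii), a successful search returns a point with residual at most $C^2h=r(u)/2$. Since $r\le2$ on $\mathcal V$, there are at most $\lceil\log_2(2/\epsilon)\rceil$ rounds.

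If $k\ge\min\{\kappa,2/\epsilon\}$ and $r(u)>\epsilon$, some equilibrium $u^*$ lies within $kr(u)$ of $u$. Round each coordinate of $\zeta(u^*)$ to the grid, toward $\zeta(u)$. The inputs stay admissible. By (i), the result lies in the search region, and by (ii) its defect is at most $Ch$. So the search succeeds, and $k$ never exceeds $2\min\{\kappa,2/\epsilon\}$. Each layer has at most $(4C^3k+1)^D$ points, so one search costs $O(T(4C^3k+1)^{2D})$ operations.
\end{proof}

The exponent is large, and we make no claim about practical speed. Together with Theorem~\ref{thm:plane}, the result shows that polynomial dependence on the conditioning is attainable in fixed dimension, while polynomial dependence on the bit length alone is PPAD-hard.

\section{Appendix}

Both theorems of Section~\ref{sec:lti} rest on one construction. A \emph{switched network} has a state $\xi_t$ and a vector of nodes $v_t$, subject to
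\begin{equation}\label{eq:net}
\xi_{t+1}=\mathsf A\xi_t+\mathsf Bv_t,\qquad
v_t=\Delta_t\,\sat\big(\mathsf C\xi_t+\mathsf Dv_t+\mathsf Ev_{t+1}\big),\qquad v_T=0,
\end{equation}
for $t=0,\dots,T-1$. The five fixed matrices are rational, $\|\mathsf A\|_1<1$, and each $\Delta_t$ is diagonal with entries in $\{0,1\}$. We call the argument of $\sat$ the \emph{drive} of a node. A \emph{linearization} is obtained from \eqref{eq:net} by deleting $\sat$, setting $\xi_0=0$, and allowing the diagonal entries of $\Delta_t$ to lie in $[0,1]$.

\begin{lemma}[Networks as games]\label{lem:net}
From $\mathsf A,\dots,\mathsf E$ one can compute a stable time-invariant two-agent game, with dimensions determined by those of the network, such that the following hold.
\begin{itemize}
\item[(i)] Given $\Delta_0,\dots,\Delta_{T-1}$ and a rational $\xi_0$ with $\|\xi_0\|\le1$, one can compute in polynomial time an $x_0$ for which the equilibria correspond bijectively to the solutions of \eqref{eq:net}. Every node that is switched on at time $t$ is a coordinate of $u^1_t$.
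\item[(ii)] If every linearization, on every horizon, has only the zero solution, then the game is of type (a) in Theorem~\ref{thm:undec}.
\end{itemize}
\end{lemma}

\begin{proof}
We first store the switches in the initial state. For each node $j$, add a scalar state $\zeta$ and three \emph{decoder} nodes $a,a',a''$:
\[
a_t=\sat(4\zeta_t),\quad a'_t=\sat(12\zeta_t),\quad f_{t,j}:=\tfrac32a_t-\tfrac12a'_t,\quad
a''_t=\sat(4\zeta_t-f_{t,j}),\quad\zeta_{t+1}=a''_t .
\]
Take $\zeta_0=\sum_{t<T}(1-\Delta_{t,jj})4^{-t-1}$. A leading digit $0$ gives $\zeta_t\in[0,1/12]$ and $f_{t,j}=0$. A leading digit $1$ gives $\zeta_t\in[1/4,1/3]$ and $f_{t,j}=1$. In both cases the update deletes the leading digit, so $f_{t,j}=1-\Delta_{t,jj}$.

Replace the original nodes by
\[
\tilde v_t=\sat\big(\mathsf C\xi_t+\mathsf Dv_t+\mathsf Ev_{t+1}+Gf_t\big),\qquad v_t:=\tilde v_t-f_t .
\]
Here $G-1$ bounds the original drives whenever $\|\xi_0\|\le1$ and all $\|v_t\|\le2$. Since $\|\mathsf A\|_1<1$, such a bound can be computed independently of $T$. If $f_{t,j}=1$, then $\tilde v_{t,j}=1$ and $v_{t,j}=0$. If $f_{t,j}=0$, the node is unchanged. We have obtained an equivalent network with all switches on. We reuse the notation of \eqref{eq:net} for it.

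The game has state $(\xi,y,y',y'')$ and dynamics
\begin{align*}
\xi_{t+1}&=\mathsf A\xi_t+\mathsf Bu^2_t,& y_{t+1}&=u^1_t-2\mathsf C\xi_t-2\mathsf Du^2_t,\\
y'_{t+1}&=y_t-2\mathsf Eu^2_t,& y''_{t+1}&=u^2_t-2u^1_t .
\end{align*}
Its state matrix is block triangular, with diagonal blocks $\mathsf A$ and $0$, so it is stable. The costs are
\[
2J_1=\sum_{t=1}^T|y'_t|^2+|y_T|^2+\sum_{t=0}^{T-1}|u^1_t|^2,\qquad
2J_2=\sum_{t=1}^T|y''_t|^2+\sum_{t=0}^{T-1}|u^2_t|^2 .
\]
Put $w_t=\mathsf C\xi_t+\mathsf Du^2_t+\mathsf Eu^2_{t+1}$, with $u^2_T=0$. This vector does not depend on $u^1$. Up to terms independent of the agent's own input,
\[
J_1=\sum_t|u^1_t-w_t|^2,\qquad J_2=\sum_t|u^2_t-u^1_t|^2 .
\]
The equilibria are thus given by $u^1_t=u^2_t=\sat(w_t)$, which proves (i).

For (ii), allow any $x_0$ and any intervals. At an equilibrium, each coordinate of $u^2_t$ is a fixed nondecreasing $1$-Lipschitz function of the same coordinate of $w_t$. The decoder nodes are determined recursively by $x_0$, so any two equilibria agree on them. The difference of the remaining nodes then solves a linearization of the original network, and hence vanishes. So $u^2$ is unique, and it determines $u^1$. Existence follows from Brouwer's theorem.
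\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We build a programmable network with $\mathsf A=0$, whose state consists of a fixed number of registers. Two return nodes $q_t\in\R^2$ have drive $q_{t+1}+o_t$. Two exit nodes $o_t\in\R^2$ have the first two registers as their drive. Each register also owns one node for each of the drives
\[
\xi_{t,a},\qquad\xi_{t,a}/2,\qquad\xi_{t,a}+\xi_{t,b},\qquad\xi_{t,a}-\xi_{t,b},\qquad q_{t,1},\qquad q_{t,2},
\]
where $a,b$ range over the registers. The next value of a register is the sum of its nodes.

Switching on one node per register at each time executes any straight-line program made of these saturated operations. Keep the return nodes on, and switch the exit nodes on only at time $T-1$. Then $q_t$ is a constant $q$, equal to the first two registers at time $T-1$. Thus the solutions of \eqref{eq:net} correspond to the fixed points $q\in[-1,1]^2$ of the program.

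Given a coloring $\chi$, let the program put $\theta=64Kq$, evaluate all counted and reporting tests of Section~\ref{sec:plane}, and output $f(\theta)/64$. This can be done exactly, as follows. One register holds the constant $1$. A real number $y$ is stored as $y/U$, where $U$ is a power of two, of polynomial bit length, that exceeds all intermediate magnitudes and all $\eta$. Multiplication by a dyadic constant takes polynomially many additions, subtractions and halvings. Since $\sat(2\sat(y))=\sat(2y)$, repeated doubling turns $y/U$ into $\sat(y/\eta)$, and repeated halving restores the scale. The tests are evaluated one at a time, so the number of registers does not depend on $\chi$.

Hence the network, and the game given by Lemma~\ref{lem:net}, do not depend on $\chi$. Only $T$ and $x_0$ do. Every equilibrium gives $\theta/K=f(\theta)$, so Lemma~\ref{lem:brouwer} applies. The reporting tests of regular samples occur as input coordinates equal to $\pm1$, and we decode as in Step~4 of the proof of Theorem~\ref{thm:plane}. Membership in PPAD holds as before.
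\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Given two integer $13\times13$ matrices $P_0,P_1$, it is undecidable whether some product $P_\omega=P_{\omega_k}\cdots P_{\omega_1}$ has a zero in its upper left corner \cite{HH}. Call such a binary word $\omega$ a \emph{zero word}. Put $d=170$, $M_j=1\oplus(P_j\otimes P_j)$, $b=(1,1,0,\dots,0)^\top$ and $c=(1,-1,0,\dots,0)^\top$. Then
\begin{equation}\label{eq:word}
c^\top M_\omega b=1-(P_\omega)_{11}^2 .
\end{equation}
This is $1$ for a zero word and at most $0$ for every other word, including the empty one. Let $\mu=1/(4d)$, and choose an integer $\lambda$ with $\|M_j\|_1\le\mu\lambda$ for $j=0,1$.

\emph{The network.} The state is $(y,z,w)\in\R^d\times\R\times\R$. The nodes and their drives are
\begin{align*}
a&:\ z,& h&:\ y+(z-2a)\one,& h'&:\ y-(z-2a)\one,\\
\alpha&:\ q_t,& o&:\ c^\top y-w,& q_t&:\ \lambda q_{t+1}+o/\lambda,
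\end{align*}
where quantities without a time index are taken at time $t$. With
\[
e=h+a\one,\qquad e'=h'+(z-a)\one,\qquad\pi=\one^\top(e+e'-y),
\]
the update is
\[
y^+=(M_1e+M_0e')/\lambda+\alpha b,\qquad z^+=\mu(z+\pi)+2\alpha,\qquad w^+=\mu(w+\pi).
\]
Setting all nodes to zero shows that $\|\mathsf A\|_1\le\mu(3d+1)<1$. The switch of $a$ selects a letter. The penalty $\pi$ will detect switches of $h,h'$ that disagree with that letter.

\emph{The forward gains.} In any linearization,
\[
c^\top y_t-w_t=\sum_{s<t}g_{ts}\alpha_s .
\]
Here $g_{ts}$ is the value of $c^\top y-w$ reached from $(b,2,0)$ after the steps $s+1,\dots,t-1$, with $\alpha=0$. Suppose first that all switches are $0$ or $1$. Let $\omega$ be the word formed by the switches of $a$ during these $k=t-s-1$ steps. We claim that
\begin{equation}\label{eq:gain}
g_{ts}\le\lambda^{-k}\,c^\top M_\omega b .
\end{equation}
We also claim equality for the \emph{consistent} switching, in which exactly the nodes $h$ among $h,h'$ are on for letter $1$, and exactly the nodes $h'$ for letter $0$.

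Let $\hat y$ start at $b$ and follow $\hat y^+=M_j\hat y/\lambda$, where $j$ is the current letter. We show by induction that
\[
\|y\|_1\le z,\qquad\|y-\hat y\|_1\le w .
\]
Both bounds hold initially. Put $\rho=e-jy$ and $\rho'=e'-(1-j)y$. Since $a=jz$, coordinate $l$ of either vector is $0$ if its switch is consistent, and is $z+y_l$ or $z-y_l$ otherwise. Hence $\rho,\rho'\ge0$ and $\pi=\|\rho\|_1+\|\rho'\|_1$. Moreover,
\[
\|y^+-M_jy/\lambda\|_1=\|M_1\rho+M_0\rho'\|_1/\lambda\le\mu\pi .
\]
This preserves both bounds. As $\|c\|=1$, we get $c^\top y-w\le c^\top\hat y$, which is \eqref{eq:gain}. Consistent switching gives $\pi=w=0$ and $y=\hat y$, and so gives equality.

\emph{No zero word.} By \eqref{eq:word} and \eqref{eq:gain}, $g_{ts}\le0$ for all switches in $\{0,1\}$. The gain is affine in each switch separately, so $g_{ts}\le0$ also for switches in $[0,1]$. Every solution of a linearization therefore satisfies
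\[
q_t=\lambda_tq_{t+1}-\sum_{s<t}n_{ts}q_s,\qquad\lambda_t\ge0,\quad n_{ts}\ge0,\quad q_T=0 .
\]
Suppose that $q\ne0$. After a change of sign, its first nonzero entry is positive. If $q_t>0$ and all earlier entries are nonnegative, the equation forces $q_{t+1}>0$. By induction $q_T>0$, a contradiction. So $q=0$. Then $\alpha$, the state, and all other nodes vanish. By Lemma~\ref{lem:net}(ii), the game is of type (a).

\emph{A zero word of length $k$.} Take $T=k+2$ and $\xi_0=0$. Keep $q$ on. Switch $\alpha$ on only at time $0$ and $o$ only at time $k+1$. Use the consistent switching for the word at times $1,\dots,k$, and keep $a,h,h'$ off at the other two times. In this linearization, $q_{k+1}=\lambda^{-k-1}q_0$ and $q_0=\lambda^{k+1}q_{k+1}$, so $q_0$ is free. For all sufficiently small $q_0$, no node saturates, and we obtain a solution of \eqref{eq:net}. By Lemma~\ref{lem:net}(i), the game is of type (b).

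The dimensions do not depend on $P_0,P_1$, which proves the first claim. Finally, the pairs that have a zero word form a recursively enumerable undecidable set. Its complement is therefore not recursively enumerable, which proves the second claim.
\end{proof}

\end{document}
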